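\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{FedADMM-InSa under Partial Participation: Convergence and
Critical Tolerances for Both Inexactness Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the inexact federated ADMM of Song, Wang and Zuazua, a client stops
training once its local residual is at most $\sigma$ times a reference
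residual. The method was proved to converge for strongly convex losses,
full participation and fixed penalties. Its experiments use sampled
clients, adaptive penalties and a modified reference residual, and the
analysis of that version was left open. We prove convergence of the
unchanged iteration under random partial participation, for both criteria,
and without strong convexity. Convergence is linear whenever the global
loss satisfies the Polyak--\L ojasiewicz inequality. The penalties may
change forever within a certified range, provided their expected change per
round is small. We also determine the critical tolerances. For curvature in
$[c,s]$ with $c\ge0$, penalty $\beta$ and $t=c/\beta+\beta/s\to0$, they are
of order $\sqrt t$ for the original criterion and $(\beta/s)\sqrt t$ for
the modified one, at every participation rate. With full participation and
no server memory, the first equals $(1+o(1))\sqrt{2t}$. In particular, the
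modified criterion can fail under the tolerance prescribed for the original
one.
\end{abstract}

\section{Introduction}
In federated learning (FL), clients fit a common model without pooling their
data. Methods based on the alternating direction method of multipliers
(ADMM) give each client a regularized subproblem, and much of their cost
depends on how accurately this subproblem must be solved.

\subsection{Background}
Song, Wang and Zuazua \cite{SWZ} proposed FedADMM-In, in which each client
tests its own accuracy by a criterion adapted from \cite{GSYY}. The residual
at the new local model must be at most $\sigma_i$ times the residual at the
previous local model. Their main theorem assumes that each loss $f_i$ is
$c_i$-strongly convex with an $s_i$-Lipschitz gradient, that all clients
take part in every round, and that the penalties $\beta_i$ are fixed. It
gives convergence of the iterates when
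\begin{equation}\label{old}
\frac{\sigma_i}{1-\sigma_i}<\sqrt{2c_i/\beta_i}.
\end{equation}
Their algorithm FedADMM-InSa also adapts the penalties by residual
balancing.

\subsection{Current Challenges}
The experiments in \cite{SWZ} depart from this theorem in four ways. Clients
are sampled, the reference residual is taken at the server's model, the
penalties vary, and most of the losses are nonconvex. The remark following
the theorem poses the first two points as an open problem.

The closest later results concern FedDyn, which has a different server step.
Dai, Pan and Yan \cite{DPY} combine it with partial participation and
another relative-error test. They allow every penalty for strongly convex
clients. Their convex and nonconvex theorems require $\beta\ge8s$, and in
the nonconvex case the required penalty grows like $s/p$ as the
participation rate $p$ decreases. Dai and Yan \cite{DY} treat convex clients
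whose average is $\mu$-strongly convex. They require $\beta\ge6s$, obtain
$O((1/p+s/\mu)\log(1/\epsilon))$ rounds, and ask whether FedDyn can have a
better dependence on $s/\mu$. Earlier nonconvex analyses with partial
participation \cite{HLR,WMA,ZL} also take the penalty at least of order $s$.

For varying penalties, the classical theory assumes summable changes
\cite{HYW}. Xiao and Razaviyayn \cite{XR} allow sublinear total variation,
for exact convex ADMM with bounded iterates.

\subsection{Research Motivations}
The proof in \cite{SWZ} measures the distance to a fixed solution, so the
local errors must be absorbed by strong convexity. We instead compare each
iterate with an exponential average of the past iterates. Smoothness then
supplies extra damping of order $\beta/s$. We use it to control the local
errors, the sampling noise and the changes of penalty in a single
inequality.

Several ingredients are known. Comparison with an exponential average is the
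time-domain form of a first-order Zames--Falb multiplier \cite{ZF}, a tool
brought to optimization in \cite{LRP}. Zhang and Luo \cite{ZLuo} place such
an average inside an ADMM iteration; here it does not affect the iterates.
The change of variables in Lemma~\ref{lem:phi} is familiar from smooth
convex interpolation \cite{THG}. Weighting blocks by inverse sampling
probabilities goes back at least to \cite{IBCH}. Our lower bound starts from
the slow rotation of Douglas--Rachford splitting on nearly parallel
subspaces \cite{BBNPW}.

\subsection{Main Contributions}
\begin{enumerate}
\item We prove convergence under random partial participation for both
criteria (Theorem~\ref{thm:main}). The result contains the theorem of
\cite{SWZ} and upgrades it to linear convergence. It also covers convex
losses with any penalties, and nonconvex losses with large enough penalties.

\item We give explicit rates (Theorem~\ref{thm:rate}). For convex clients
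and a global loss with Polyak--\L ojasiewicz constant $\mu$, the method
needs $O(p^{-1}\sqrt{s/\mu}\,\log(1/\epsilon))$ rounds.

\item We extend convergence to self-adaptive penalties whose total variation
may grow linearly with the number of rounds (Theorem~\ref{thm:adapt}).

\item We find the order of the critical tolerance of each criterion as
$c/\beta+\beta/s\to0$, for every $p$ (Theorem~\ref{thm:sharp}). The modified
criterion needs an extra factor $\beta/s$. Together with the first item,
this answers the question raised in \cite{SWZ}.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:pre} describes the algorithm. Section~\ref{sec:main} states
the convergence results, and Section~\ref{sec:sharp} examines their
sharpness. Section~\ref{sec:con} concludes. The proofs of the theorems are
in Appendix~\ref{sec:app}.

\section{Preliminaries}\label{sec:pre}
\subsection{Federated Learning}
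The problem is to minimize $f=\sum_{i=1}^m\alpha_if_i$ over $\R^n$, where
$\alpha_i>0$ and $\sum_i\alpha_i=1$.

\begin{assumption}\label{ass:f}
We have $f^*:=\inf f>-\infty$. Each $\nabla f_i$ is $s_i$-Lipschitz with
$s_i>0$, and for some real $c_i$, of either sign,
\[
\ip{\nabla f_i(x)-\nabla f_i(y)}{x-y}\ge c_i\|x-y\|^2
\qquad\text{for all }x,y\in\R^n.
\]
\end{assumption}

We call $f$ \emph{$\mu$-PL}, with $\mu>0$, if
$\|\nabla f(z)\|^2\ge2\mu(f(z)-f^*)$ for all $z$. Every $\mu$-strongly convex
function is $\mu$-PL.

\subsection{Inexact FedADMM}
Fix penalties $\beta_i>0$, tolerances $\sigma_i\in[0,1)$, a memory parameter
$\delta\ge0$ and a deterministic starting point $(u^0,\lambda^0,z^0)$. The
residual of client $i$ in round $k$ is
\[
e_i^k(u)=\nabla f_i(u)-\lambda_i^k+\beta_i(u-z^k).
\]
The server selects a set $\mathcal M^k$ of clients. Each $i\in\mathcal M^k$
computes, by any method, a point $u_i^{k+1}$ that passes its criterion, which
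is one of
\begin{align}
\|e_i^k(u_i^{k+1})\|&\le\sigma_i\|e_i^k(u_i^k)\|,\tag{U}\label{U}\\
\|e_i^k(u_i^{k+1})\|&\le\sigma_i\|e_i^k(z^k)\|.\tag{Z}\label{Z}
\end{align}
It then sets $\lambda_i^{k+1}=\lambda_i^k-\beta_i(u_i^{k+1}-z^k)$. The other
clients keep their variables. The server computes
\begin{equation}\label{server}
z^{k+1}=\frac1{1+\delta}\,
\frac{\sum_{i=1}^m\alpha_i(\beta_iu_i^{k+1}-\lambda_i^{k+1})}
{\sum_{i=1}^m\alpha_i\beta_i}+\frac{\delta}{1+\delta}\,z^k .
\end{equation}
Criterion \eqref{U} is analyzed in \cite{SWZ}, while \eqref{Z} is used in the
experiments there.

\begin{assumption}\label{ass:p}
The iterates are adapted to a filtration $(\mathcal F_k)$, and
$\mathbb P(i\in\mathcal M^k\mid\mathcal F_k)=p_i>0$ for all $i$ and $k$.
\end{assumption}

The selections of different clients may be dependent. We write
$\E_k=\E[\,\cdot\mid\mathcal F_k]$. Both assumptions are in force
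throughout.

\section{Inexact and Self-Adaptive FedADMM with Partial Participation}
\label{sec:main}
\subsection{Admissible Tolerances}
The two criteria enter the analysis through one number:
\[
\varrho_i=\frac{\sigma_i}{1-\sigma_i}\ \text{ for \eqref{U}},\qquad
\varrho_i=\frac{s_i}{\beta_i}\,\frac{\sigma_i}{1-\sigma_i}
\ \text{ for \eqref{Z}}.
\]

\begin{definition}
Let $T>0$ and $\bar s_i>s_i$, and put $\eta_i=\beta_i/\bar s_i$ and
$\gamma_i=(Tp_i\eta_i-1)^{-1}$. The parameters $(\beta_i,\sigma_i)_{i=1}^m$
are \emph{admissible}, with \emph{certificate} $(T,\bar s)$, if for every
$i$ we have $\eta_i\le\frac14$, $Tp_i\eta_i>1$,
\[
\nu_i:=\frac{c_i}{\beta_i}+\frac{\eta_i}{1+1/\gamma_i+3\sqrt{\eta_i}}>0,
\]
and
\begin{equation}\label{adm}
\varrho_i^2\Big(\frac1{2\nu_i}+(1+\gamma_i)\eta_i\Big)
<\Theta_i:=1-\gamma_i(1-p_i+\eta_i)-\sqrt{\eta_i}.
\end{equation}
\end{definition}

The algorithm does not use the certificate. Two simple sufficient conditions
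follow.

\begin{proposition}\label{prop:adm}
Let $\chi=\min_j p_j\beta_j/(s_j+4\beta_j)$. The parameters are admissible in
each of these cases:
\begin{enumerate}
\item[(a)] $c_i>0$ and $\varrho_i^2<2c_i/\beta_i$ for all $i$;
\item[(b)] $c_i/\beta_i\ge-\chi/(15p_i)$ and $\varrho_i^2\le\chi/(36p_i)$ for
all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\gamma>0$ and $0<\chi'\le\chi$, take $\bar s_i=p_i\beta_i/\chi'$ and
$T=(1+\gamma)/(\gamma\chi')$. Then $\bar s_i>s_i$,
$\eta_i=\chi'/p_i\le\frac14$ and $\gamma_i=\gamma$. As $\gamma,\chi'\to0$,
inequality \eqref{adm} becomes $\varrho_i^2\beta_i/(2c_i)<1$, which proves
(a). For (b), take $\chi'=\chi$ and $\gamma=\frac15$. Then
$\nu_i\ge\eta_i/15$, the left side of \eqref{adm} is less than $0.22$, and
$\Theta_i\ge\frac14$.
\end{proof}

For criterion \eqref{U}, case (a) is exactly \eqref{old}. When all clients
share $c,s,\beta,\varrho$ and $p$, case (b) reads
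\[
c\ge-\frac{\beta^2}{15(s+4\beta)},\qquad
\varrho\le\frac16\sqrt{\frac{\beta}{s+4\beta}} .
\]
Neither $p$ nor $\delta$ appears. For convex losses, every $\beta>0$ admits a
positive tolerance.

\subsection{Convergence Analysis}
We measure optimality by
\[
\mathcal R_k=\|\nabla f(z^k)\|^2+\sum_{i=1}^m
\big(\|u_i^k-z^k\|^2+\|\nabla f_i(u_i^k)-\lambda_i^k\|^2\big).
\]

\begin{theorem}\label{thm:main}
Let the parameters be admissible and let $\delta\ge0$. For every starting
point and every local solver that passes its criterion, the following hold.
\begin{enumerate}
\item[(i)] $\sum_k\E\mathcal R_k<\infty$. Hence $\mathcal R_k\to0$ almost
surely, and $\min_{k\le K}\E\mathcal R_k=o(1/K)$.
\item[(ii)] $f(z^k)$ converges almost surely. If $f$ is convex, the limit is
$f^*$.
\item[(iii)] If $f$ is $\mu$-PL, there is a possibly random minimizer
$z^\infty$ of $f$ such that
\[
z^k\to z^\infty,\qquad u_i^k\to z^\infty,\qquad
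\lambda_i^k\to\nabla f_i(z^\infty),
\]
almost surely and, at a geometric rate, in mean square.
\end{enumerate}
\end{theorem}

A selected client has
$e_i^k(u_i^{k+1})=\nabla f_i(u_i^{k+1})-\lambda_i^{k+1}$. Thus the theorem of
\cite{SWZ} follows from Proposition~\ref{prop:adm}(a) with criterion
\eqref{U} and $p_i=1$.

To state rates with absolute constants, we start from a common point
$z^{-1}$. Set $u_i^0=z^{-1}$ and $\lambda_i^0=\nabla f_i(z^{-1})$, and obtain
$z^0$ from \eqref{server}. Define
\[
\Delta_0=f(z^{-1})-f^*,\qquad
B=\sum_{i=1}^m\alpha_i\beta_i\Big(\frac1{p_i}+\delta\Big),\qquad
M(z)=\min_u\Big\{f(u)+\frac{\chi B}2\|u-z\|^2\Big\}.
\]
The gradient of the Moreau envelope $M$ is a standard measure of stationarity
\cite{DD}. It equals $\nabla f$ at a point whose distance from $z$ is
$\|\nabla M(z)\|/(\chi B)$.

\begin{theorem}\label{thm:rate}
Assume Proposition~\ref{prop:adm}(b), $\sigma_i\le\frac12$, and the above
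initialization. There is an absolute constant $C$ such that
\[
\sum_{k\ge0}\E\|\nabla M(z^k)\|^2\le CB\Delta_0 .
\]
Let $\bar z^0=z^{-1}$ and
$\bar z^{k+1}=\bar z^k+\frac{2\chi}{12+\chi}(z^k-\bar z^k)$. If $f$ is
$\mu$-PL, then
\[
\E f(\bar z^k)-f^*\le
C\Delta_0\exp\Big(-\frac{k}{C(1/\chi+B/\mu)}\Big).
\]
\end{theorem}

\begin{remark}
Take convex clients with common parameters, $\delta\le1$ and
$\beta=\sqrt{\mu s}$. The round complexity is then
$O(p^{-1}\sqrt{s/\mu}\,\log(1/\epsilon))$. This improves on the bound of
\cite{DY} when $p\gg\sqrt{\mu/s}$, under a weaker hypothesis on $f$. If every
client is strongly convex, the different algorithm of \cite{DPY} has a better
dependence on $p$.

The dependence on $p$ is already present with exact solves. For $\delta=0$,
$m\ge2$ and identical losses $\frac12(\mu x_1^2+sx_2^2)$, identity
\eqref{rstep} below shows that the recursion for the means has eigenvalues
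$1-p\mu/(\beta+\mu)$ and $1-p\beta/(\beta+s)$. They belong to equal client
states and to client states summing to zero. So the exponent in
Theorem~\ref{thm:rate} has the order of the spectral gap of exact FedADMM on
this example.
\end{remark}

\subsection{Self-Adaptive Penalty Parameters}
Now let round $k$, including \eqref{server}, use
$\mathcal F_k$-measurable penalties $\beta_i^k$ from compact intervals
$I_i\subset(0,\infty)$. The tolerances are $\sigma_i(\beta_i^k)$, for
Lipschitz functions $\sigma_i:I_i\to[0,1)$.

\begin{theorem}\label{thm:adapt}
Suppose that one certificate makes $(\beta_i,\sigma_i(\beta_i))_{i=1}^m$
admissible for all $\beta_i\in I_i$. There is $\tau_0>1$ such that all
conclusions of Theorem~\ref{thm:main} hold for every adaptation rule with
\[
\E_k\big|\log(\beta_i^{k+1}/\beta_i^k)\big|\le\log\tau_0
\qquad\text{for all }i,k.
\]
The number $\tau_0$ depends only on the certificate and on
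$\delta,\alpha_i,p_i,c_i,s_i,I_i,\sigma_i(\cdot)$.
\end{theorem}

A common certificate exists if Proposition~\ref{prop:adm}(a) holds throughout
the intervals: take $\bar s_i$ large, and then $T$ large. The same choice
works for convex losses, arbitrary intervals and small positive tolerances.

The rule of FedADMM-InSa multiplies or divides a penalty by a factor $\tau$,
or leaves it unchanged. After clipping to $I_i$, it is covered whenever
$\tau\le\tau_0$. It is covered for any larger $\tau$ if each proposed change
is carried out with probability at most $\log\tau_0/\log\tau$.

\section{Sharpness Results}\label{sec:sharp}
\subsection{Setups}
Fix an even $m$, weights $\alpha_i=1/m$ and $\delta\ge0$. Fix any sampling law
with marginals $p_i=p$, used independently in each round. Let all clients
share $0\le c\le s$, $\beta$ and $\sigma$.

Define $\sigma^\star_{\rm U}$ as the supremum of those $\sigma$ for which
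$\E\|\nabla f(z^k)\|^2\to0$ in every dimension, for all losses satisfying
Assumption~\ref{ass:f}, all starting points and all local solvers passing
\eqref{U}. Define $\sigma^\star_{\rm Z}$ in the same way for \eqref{Z}.

\subsection{Results Analysis}
\begin{theorem}\label{thm:sharp}
As $t=c/\beta+\beta/s\to0$,
\begin{align*}
\sqrt{2-p}-\sqrt{1-p}-o(1)&\le\frac{\sigma^\star_{\rm U}}{\sqrt{2t}}
\le(1+\delta p)\sqrt{2-p}+o(1),\\
\sqrt{2-p}-\sqrt{1-p}-o(1)&\le
\frac{\sigma^\star_{\rm Z}}{(\beta/s)\sqrt{2t}}
\le(1+\delta p)\sqrt{2(2-p)}+o(1).
\end{align*}
The upper bounds already hold for quadratic losses on $\R^4$ whose average is
strongly convex. For $p=1$ and $\delta=0$, we have
$\sigma^\star_{\rm U}=(1+o(1))\sqrt{2(c/\beta+\beta/s)}$.
\end{theorem}

The lower constants are at least $\sqrt2-1$ for every $p$. For criterion
\eqref{U}, condition \eqref{old} is therefore too restrictive by a factor of
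order $\sqrt{1+\beta^2/(cs)}$ in this regime. For criterion \eqref{Z} it can
be far too permissive. At $\beta=\sqrt{cs}$ it allows $\sigma$ of order
$(c/s)^{1/4}$, whereas $\sigma^\star_{\rm Z}$ has order $(c/s)^{3/4}$.

The upper bounds use a specially chosen local solver. The next example shows
that \eqref{old} is insufficient for \eqref{Z} even with gradient descent
started at $z^k$, the solver written in the algorithms of \cite{SWZ}.

\paragraph{Example: local gradient descent}
Let $m=n=1$, $p=1$, $f(u)=u^2$, $\beta=1$ and $\sigma=\frac35$. Condition
\eqref{old} asks for $\sigma<\frac23$, so it holds. A gradient step of size
$\frac8{15}$ multiplies the local residual by $-\frac35$. Hence the local
solver is convergent and passes \eqref{Z} after one step. The resulting
iteration is
\[
(1+\delta)z^{k+1}=\big(\delta-\tfrac{17}{15}\big)z^k+\tfrac1{15}\lambda^k,
\qquad \lambda^{k+1}=\tfrac{16}{15}z^k+\tfrac7{15}\lambda^k .
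\]
Its matrix $A$ has $\det(A+I)=\frac{4(11\delta-1)}{15(1+\delta)}$. For
$\delta<\frac1{11}$, which includes the value $0.01$ used in \cite{SWZ},
there is an eigenvalue below $-1$. Almost every starting point then gives
unbounded iterates.

\section{Conclusions}\label{sec:con}
Inexact FedADMM converges under random partial participation with either
criterion, and it tolerates persistent changes of the penalties. The two
criteria are not interchangeable: for small $c/\beta+\beta/s$, their critical
tolerances differ by a factor of order $\beta/s$.

Some questions remain. The leading constants in Theorem~\ref{thm:sharp} are
not determined for $p<1$, for $\delta>0$, or for \eqref{Z}. We have not
computed $\tau_0$, and we make no claim about unclipped residual balancing
with $\tau=2$. Our results also require each selected client to pass its
criterion, so they do not cover a hard cap on local epochs.

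\appendix
\section{Appendix}\label{sec:app}
\subsection{Convergence Analysis with Fixed Penalties}
\subsubsection{Notations}
For $1\le i\le m$ put $w_i=\alpha_i\beta_i$, $F_i=f_i/\beta_i$,
$\hat c_i=c_i/\beta_i$ and $\ell_i^k=\lambda_i^k/\beta_i$. We represent the
server's memory by a client $0$ with
\[
w_0=\delta\sum_{i=1}^mw_i,\quad F_0=0,\quad u_0^k=z^{k-1},\quad \ell_0^k=0,
\quad p_0=1,\quad \hat c_0=\sigma_0=\varrho_0=0 .
\]
Take $\eta_0=p_1\eta_1$. Then $\gamma_0=\gamma_1$ and
$\Theta_0\ge\Theta_1>0$, so client $0$ also satisfies \eqref{adm}. From now
on, sums run over $0\le i\le m$, with $i=0$ omitted if $\delta=0$. Thus
$f=\sum w_iF_i$.

We drop the index $k$, mark the next iterate by $+$, and write
$\Delta X=X^+-X$. Set
\[
g_i=\nabla F_i(u_i),\quad \eps_i=g_i-\ell_i,\quad d_i=z-u_i,\quad
r_i=u_i+\ell_i,\quad a_i=u_i-\eta_ig_i .
\]
Let $\kappa=1/(T+\frac12)$. Since $T\eta_i>1$, we have $0<\kappa<1$ and
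$T\kappa=1-\frac\kappa2\ge\frac12$. Define the averages
\[
\bar z^+=\bar z+\kappa(z-\bar z),\qquad
\bar a_i^+=\bar a_i+\kappa(a_i-\bar a_i).
\]
Unless stated otherwise, they start at $k=1$ from $z^1$ and $a_i^1$. Finally,
put
\begin{gather*}
\hat g_i=(\bar z-\bar a_i)/\eta_i,\qquad R_i=r_i-\bar z-\hat g_i,\qquad
\theta_i=1-p_i/2,\\
\xi=T\Delta\bar z,\qquad x_i=T\Delta\bar a_i,\qquad
v_i=g_i-\tfrac12(\hat g_i+\hat g_i^+),\qquad y_i=\xi+v_i,\\
\cE=\sum w_i\Big[\eta_i\big(\|\xi\|^2+\|x_i\|^2+\|v_i\|^2\big)
+\|d_i\|^2+\|\eps_i\|^2/\eta_i\Big].
\end{gather*}
All these quantities are $\mathcal F_k$-measurable. The letter $C$ denotes
positive constants that depend only on the parameters and may change from
line to line.

Since $T\kappa=1-\kappa/2$, we have $\xi=z-\frac12(\bar z+\bar z^+)$ and
$x_i=a_i-\frac12(\bar a_i+\bar a_i^+)$. Subtracting gives
\begin{equation}\label{link}
T\eta_i\Delta\hat g_i=\xi-x_i=d_i+\eta_iv_i .
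\end{equation}

\subsubsection{Optimality Conditions}
For $k\ge1$, the server update is equivalent to
\begin{equation}\label{balance}
\sum w_i(\ell_i+d_i)=0,\qquad\text{that is,}\qquad
\sum w_ig_i=\sum w_i(\eps_i-d_i).
\end{equation}
The multiplier update gives, with client $0$ always selected,
\begin{equation}\label{rstep}
\Delta r_i=\mathbf 1_{\{i\text{ selected}\}}\,d_i .
\end{equation}
For a selected client $i\ge1$,
\[
e_i^k(u_i^+)=\beta_i\eps_i^+,\qquad e_i^k(u_i)=\beta_i(\eps_i-d_i),\qquad
e_i^k(z)=\beta_i\big(\eps_i+\nabla F_i(z)-\nabla F_i(u_i)\big).
\]
Hence either criterion implies
\begin{equation}\label{errpath}
\|\eps_i^+\|\le\sigma_i\|\eps_i\|+(1-\sigma_i)\varrho_i\|d_i\| .
\end{equation}
Unselected clients keep $\eps_i$, and $\eps_0=0$. By convexity of the square,
for every $i\ge0$,
\begin{equation}\label{err}
\E_k\Delta\|\eps_i\|^2\le
p_i(1-\sigma_i)\big(\varrho_i^2\|d_i\|^2-\|\eps_i\|^2\big).
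\end{equation}

The condition $\nu_i>0$ gives $\hat c_i>-\frac14$. So $e_i^k$ is strongly
monotone with modulus $\frac34\beta_i$, and \eqref{errpath} yields
\begin{equation}\label{move}
\|\Delta u_i\|+\|\Delta\lambda_i\|\le C(\|\eps_i\|+\|d_i\|),\qquad i\ge1 .
\end{equation}
In particular, each iterate is a bounded random variable, and all
expectations below are finite.

We also have
\[
\bar z-u_i=d_i-\frac{\xi}{T\kappa},\qquad
\bar a_i-a_i=-\frac{x_i}{T\kappa},\qquad
\hat g_i-g_i=-v_i-\tfrac12\Delta\hat g_i,
\]
and $R_i=(u_i-\bar z)+(g_i-\hat g_i)-\eps_i$. With \eqref{link},
\eqref{rstep} and $T\eta_i>1$, these identities give
\begin{equation}\label{aux}
\sum w_i\eta_i\Big(\|\bar z-u_i\|^2+\|\bar a_i-a_i\|^2+\|\hat g_i-g_i\|^2
+\|y_i\|^2+\|R_i\|^2+\|R_i^+\|^2\Big)\le C\cE,
\end{equation}
where $C$ is absolute.

\subsubsection{Convergence Proof}
We need three lemmas. The first introduces the functions to which Jensen's
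inequality will be applied.

\begin{lemma}\label{lem:phi}
Let $\Phi_i(a)=\max_u\{F_i(u)-\frac1{2\eta_i}\|u-a\|^2\}$. Then
$\nabla\Phi_i$ is Lipschitz, $\Phi_i-\frac{\hat c_i}2\|\cdot\|^2$ is convex,
and
\[
\Phi_i(a_i)=F_i(u_i)-\tfrac{\eta_i}2\|g_i\|^2,\qquad \nabla\Phi_i(a_i)=g_i .
\]
\end{lemma}

\begin{proof}
Omit $i$. Since $\eta s/\beta<1$, the function
$\Psi=\frac1{2\eta}\|\cdot\|^2-F$ is strongly convex, and
$\Phi(a)=\Psi^*(a/\eta)-\frac1{2\eta}\|a\|^2$. So $\nabla\Phi$ is Lipschitz.
The maximizer $u$ is characterized by $a=u-\eta\nabla F(u)$, and
$\nabla\Phi(a)=(u-a)/\eta=\nabla F(u)$.

Let $u',g',a'$ be the differences between two such triples
$(u,\nabla F(u),a)$. The function $F-\frac{\hat c}2\|\cdot\|^2$ is convex and
$(1/\eta-\hat c)$-smooth. Cocoercivity of its gradient reads
$\ip{g'-\hat cu'}{u'-\eta g'}\ge0$. Substituting $u'=a'+\eta g'$ gives
\[
\ip{g'}{a'}\ge\frac{\hat c}{1-\hat c\eta}\|a'\|^2\ge\hat c\|a'\|^2,
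\]
which proves the convexity claim.
\end{proof}

Define
\begin{align*}
G&=\sum w_i\big[\Phi_i(\bar a_i)+\tfrac{\eta_i}2\|\hat g_i\|^2\big],\\
S_i&=\Phi_i(\bar a_i)-\Phi_i(a_i)-\ip{g_i}{\bar a_i-a_i}
-\tfrac{\hat c_i}2\|\bar a_i-a_i\|^2\ge0,\qquad S=\sum w_iS_i .
\end{align*}
Taking $u=\bar z$ in the definition of $\Phi_i(\bar a_i)$ shows that
$G\ge f(\bar z)$. Since $\bar a_i-a_i=\bar z-u_i-\eta_i(\hat g_i-g_i)$,
Lemma~\ref{lem:phi} also gives
\begin{equation}\label{Gid}
G=S+\sum w_i\Big[F_i(u_i)+\ip{g_i}{\bar z-u_i}
+\tfrac{\eta_i}2\|\hat g_i-g_i\|^2+\tfrac{\hat c_i}2\|\bar a_i-a_i\|^2\Big].
\end{equation}
For weights $\omega_i>0$ chosen below, our Lyapunov function is
\[
W=T(G-f^*)+\sum\frac{w_i}{p_i}\Big[\frac{1+\gamma_i}2\|R_i\|^2
+\frac{\omega_i}{1-\sigma_i}\|\eps_i\|^2\Big]\ge0 .
\]

\begin{lemma}\label{lem:step}
We have $\E_k\Delta W\le-\frac12S-\sum w_iD_i$, where, with the index $i$
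omitted,
\begin{align*}
D={}&\gamma\eta\ip{y-\theta d-\eps}{y}+\eta\|v\|^2+\hat c\|x\|^2
-\ip{\eps}{x+\eta v}\\
&+\frac{1-\gamma(1-p)}2\|d\|^2
+\omega\big(\|\eps\|^2-\varrho^2\|d\|^2\big).
\end{align*}
\end{lemma}

\begin{proof}
Convexity of $\Phi_i-\frac{\hat c_i}2\|\cdot\|^2$ gives
\begin{align*}
\Delta\Phi_i(\bar a_i)&\le\kappa\big(\Phi_i(a_i)-\Phi_i(\bar a_i)\big)
-\tfrac{\hat c_i}2\kappa(1-\kappa)\|a_i-\bar a_i\|^2\\
&=\kappa\ip{g_i}{a_i-\bar a_i}
-\hat c_i\kappa(1-\tfrac\kappa2)\|a_i-\bar a_i\|^2-\kappa S_i .
\end{align*}
Multiplying by $T$ yields
\[
T\Delta\Phi_i(\bar a_i)\le\ip{g_i}{x_i}-\hat c_i\|x_i\|^2-\tfrac12S_i .
\]
By \eqref{link},
\[
\tfrac{T\eta_i}2\Delta\|\hat g_i\|^2=\ip{g_i-v_i}{\xi-x_i}
=\ip{g_i}{\xi-x_i}-\ip{v_i}{d_i+\eta_iv_i}.
\]
We add these two relations and sum over $i$. The vector $\xi$ does not depend
on $i$, so \eqref{balance} gives
\begin{equation}\label{Gstep}
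T\Delta G\le-\tfrac12S+\sum w_i\Big[\ip{\eps_i}{\xi}-\ip{d_i}{y_i}
-\eta_i\|v_i\|^2-\hat c_i\|x_i\|^2\Big].
\end{equation}

Now omit $i$. From \eqref{link}, \eqref{rstep} and $Tp\eta=(1+\gamma)/\gamma$,
\begin{gather}
\E_k\Delta R=pd-\frac1T\Big(y+\frac d\eta\Big)
=\frac p{1+\gamma}(d-\gamma\eta y),\label{Rmean}\\
R+\tfrac12\E_k\Delta R=u+\ell+\tfrac p2d-(z-\xi)-(g-v)=y-\theta d-\eps .
\notag
\end{gather}
The conditional variance of $\Delta R$ is $p(1-p)\|d\|^2$. Therefore
\begin{equation}\label{Rstep}
\frac{1+\gamma}{2p}\E_k\Delta\|R\|^2
=\ip{y-\theta d-\eps}{d-\gamma\eta y}+\frac{(1+\gamma)(1-p)}2\|d\|^2 .
\end{equation}
Add \eqref{Gstep}, \eqref{Rstep} and \eqref{err}, with the weights they have
in $W$. The terms $\ip dy$ cancel. The identities $\xi-d=x+\eta v$ and
$\theta-\frac{1-p}2=\frac12$ then give the claim.
\end{proof}

By \eqref{link}, $y=x+d+(1+\eta)v$, so $D$ is a quadratic form in
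$(x,v,d,\eps)$. Admissibility makes it positive definite.

\begin{lemma}\label{lem:pos}
For admissible parameters, the $\omega_i$ can be chosen so that
\begin{equation}\label{descent}
\E_k\Delta W\le-\tfrac12S-\cE/C .
\end{equation}
If $\gamma_i=\frac15$, $\hat c_i=-\eta_i/15$ and $\varrho_i^2\le\eta_i/36$ for
all $i\ge0$, one may take $\omega_i=4/\eta_i$, and $C$ is absolute.
\end{lemma}

\begin{proof}
Omit $i$. Put $A_1=y-\frac12(\theta d+\eps)$ and $A_2=v-\frac12\eps$. Then
\begin{equation}\label{squares}
\begin{aligned}
D={}&\gamma\eta\|A_1\|^2+\eta\|A_2\|^2
-\tfrac{\gamma\eta}4\|\theta d+\eps\|^2-\tfrac\eta4\|\eps\|^2
+\hat c\|x\|^2-\ip\eps x\\
&+\tfrac{1-\gamma(1-p)}2\|d\|^2+\omega\big(\|\eps\|^2-\varrho^2\|d\|^2\big).
\end{aligned}
\end{equation}
Also $x=A_1-(1+\eta)A_2-(1-\frac\theta2)d-\frac\eta2\eps$. The
Cauchy--Schwarz inequality gives
\[
\|x\|^2\le N\Big(\gamma\eta\|A_1\|^2+\eta\|A_2\|^2
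+\tfrac{\sqrt\eta}2\|d\|^2+\tfrac\eta4\|\eps\|^2\Big),
\]
where, because $\frac12\le\theta\le1$ and $\eta\le\frac14$,
\[
N=\frac1{\gamma\eta}+\frac{(1+\eta)^2}\eta
+\frac{2(1-\theta/2)^2}{\sqrt\eta}+\eta
\le\frac{1+1/\gamma+3\sqrt\eta}{\eta}.
\]
Using also $\|\theta d+\eps\|^2\le2\|d\|^2+2\|\eps\|^2$, we obtain
\begin{equation}\label{Dlow}
D\ge\nu\|x\|^2-\ip\eps x+\Big(\omega-\frac{(1+\gamma)\eta}2\Big)\|\eps\|^2
+\Big(\frac\Theta2-\omega\varrho^2\Big)\|d\|^2 .
\end{equation}
By \eqref{adm}, we can take $\omega$ slightly larger than
$\frac1{4\nu}+\frac{(1+\gamma)\eta}2$ while keeping
$2\omega\varrho^2<\Theta$. The right side of \eqref{Dlow} is then positive
definite in $(x,\eps,d)$, so
\[
\eta\|x\|^2+\|d\|^2+\|\eps\|^2/\eta\le CD .
\]
Now \eqref{squares} gives $\eta\|A_2\|^2\le CD$. This bounds $\eta\|v\|^2$
and, by \eqref{link}, $\eta\|\xi\|^2$. Lemma~\ref{lem:step} yields
\eqref{descent}.

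In the special case, $\nu\ge\eta/15$ and $\Theta\ge\frac14$. The right side of
\eqref{Dlow} is then at least
\[
\frac\eta{15}\|x\|^2-\ip\eps x+\frac{3.9}\eta\|\eps\|^2+\frac1{72}\|d\|^2 .
\]
Since $4\cdot3.9>15$, all constants in the preceding argument are absolute.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{descent}, $W_k$ is a nonnegative supermartingale and
$\sum_k\E\cE_k<\infty$. By \eqref{balance},
\[
\nabla f(z)=\sum w_i\big(\nabla F_i(z)-\nabla F_i(u_i)+\eps_i-d_i\big).
\]
Since the gradients are Lipschitz, it follows that
\begin{equation}\label{res}
\mathcal R+\|z-\bar z\|^2+\|\nabla f(\bar z)\|^2+|f(z)-f(\bar z)|\le C\cE .
\end{equation}
This proves (i).

Smoothness of $\Phi_i$ and \eqref{aux} give $S\le C\cE$. Smoothness of $F_i$
gives $F_i(u_i)+\ip{g_i}{\bar z-u_i}\le F_i(\bar z)+C\|\bar z-u_i\|^2$. Hence
\eqref{Gid} and \eqref{aux} imply
\begin{equation}\label{sand}
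0\le W-T\big(f(\bar z)-f^*\big)\le C\cE .
\end{equation}
Almost surely, $W_k$ converges and $\sum_k\cE_k<\infty$. So $f(\bar z^k)$ and
$f(z^k)$ converge to the same limit. Moreover
$\sum_k\|\Delta\bar z^k\|^2<\infty$ gives $\|\bar z^k\|=O(\sqrt k)$, and
\eqref{res} gives $\liminf_k\sqrt k\,\|\nabla f(\bar z^k)\|=0$. If $f$ is
convex, then for every $u$,
\[
\lim_kf(\bar z^k)-f(u)\le
\liminf_k\|\nabla f(\bar z^k)\|\,\|\bar z^k-u\|=0 .
\]
This proves (ii).

If $f$ is $\mu$-PL, then \eqref{res} and \eqref{sand} give $W\le C\cE$. By
\eqref{descent}, $\E W_k$ decays geometrically, and so does
$\E\cE_k\le C\,\E W_k$. Thus $\sum_k\Delta\bar z^k$ converges almost surely
and geometrically in $L^2$. By \eqref{res}, the limit $z^\infty$ of $\bar z^k$
is stationary, hence a minimizer. The claims for $z^k$, $u_i^k$ and
$\lambda_i^k$ also follow from \eqref{res}.
\end{proof}

\subsection{Convergence Rates}
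\begin{proof}[Proof of Theorem~\ref{thm:rate}]
In this proof $C$ is absolute. Take $T=6/\chi$, $\eta_i=\chi/p_i$ and
$\gamma_i=\gamma=\frac15$ for all $i\ge0$. Replace each $\hat c_i$ by the
smaller or equal curvature bound $-\eta_i/15$. The second part of
Lemma~\ref{lem:pos} then applies.

With the chosen initialization, \eqref{balance} holds from $k=0$. Start the
averages at $\bar z^0=z^{-1}$ and $\bar a_i^0=a_i^0$. Then
$R_i^0=\eps_i^0=0$ and $W_0=T\Delta_0$.

Put $h=\sum w_i\eta_i=\chi B$, so that $f+\frac h{30}\|\cdot\|^2$ is convex.
Let $\pi(z)$ be the minimizer defining $M(z)$. The minimized function is
$\frac{14}{15}h$-strongly convex. Hence $\pi$ is $\frac{15}{14}$-Lipschitz, and
$\nabla M(z)=h(z-\pi(z))=\nabla f(\pi(z))$. Write $\pi=\pi(\bar z)$,
$q=\bar z-\pi$ and $J=G-M(\bar z)$. Then
\begin{equation}\label{J}
\tfrac h3\|q\|^2\le f(\bar z)-M(\bar z)\le J\le W/T,\qquad
\|\Delta q\|\le3\|\xi\|/T .
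\end{equation}

We first bound $J$ from above. The lower curvature bound gives
\[
F_i(u_i)+\ip{g_i}{\pi-u_i}\le F_i(\pi)
+\tfrac{\eta_i}{15}\big(\|q\|^2+\|\bar z-u_i\|^2\big).
\]
Insert this in \eqref{Gid}. Using \eqref{aux}, \eqref{balance} and
$f(\pi)+\frac h{15}\|q\|^2\le M(\bar z)$, we get
\begin{equation}\label{Jup}
J\le S+C\cE+\sum w_i\ip{\eps_i-d_i}{q}.
\end{equation}

To cancel the terms containing $d_i$, let
\[
Y=\sum\frac{w_i(1+\gamma)}{p_i}R_i=\gamma T\sum w_i\eta_iR_i,\qquad
X=\ip Yq .
\]
Since $q^+$ is $\mathcal F_k$-measurable, \eqref{Rmean} gives
\[
\E_k\Delta X=\sum w_i\ip{d_i-\gamma\eta_iy_i}{q}+\ip{\E_kY^+}{\Delta q}.
\]
By the Cauchy--Schwarz inequality and \eqref{aux},
\[
\Big\|\sum w_i(\eps_i-\gamma\eta_iy_i)\Big\|\le C\sqrt{h\cE},\qquad
\|\E_kY^+\|\le CT\sqrt{h\cE},\qquad h\|\xi\|^2\le\cE .
\]
Combining these with \eqref{J} and \eqref{Jup} yields
\begin{equation}\label{X}
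J+\E_k\Delta X\le S+C\cE+C\sqrt{\cE J}\le S+C\cE+\tfrac12J .
\end{equation}

Next, $\|Y\|^2\le2\gamma ThW$ and $Th\|q\|^2\le3W$, so $|X|\le2W$. Set
$V=C_0W+X$, with a large absolute constant $C_0\ge4$. Then \eqref{descent} and
\eqref{X} give
\[
\tfrac{C_0}2W\le V\le2C_0W,\qquad \E_k\Delta V\le-\tfrac12(J+\cE).
\]
Therefore $\sum_k\E(J_k+\cE_k)\le CT\Delta_0$. The map $\nabla M$ is
$3h$-Lipschitz, so $\|\nabla M(z)\|^2\le Ch(J+\cE)$. Since $Th=6B$, the first
assertion follows.

If $f$ is $\mu$-PL, then
\[
M(\bar z)-f^*=f(\pi)-f^*+\tfrac h2\|q\|^2
\le\tfrac h2(1+h/\mu)\|q\|^2\le\tfrac32(1+h/\mu)J .
\]
The quadratic part of $W$ is at most $CT\cE$, by \eqref{aux}, $1/p_i\le T$
and $\sigma_i\le\frac12$. Thus $V\le CT(1+h/\mu)(J+\cE)$, where
$T(1+h/\mu)=6(1/\chi+B/\mu)$. So $\E V_k$ decays at the stated rate, and
$f(\bar z)-f^*\le W/T$ completes the proof.
\end{proof}

\subsection{Convergence Analysis with Self-Adaptive Penalties}
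\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Keep $T$ and $\bar s_i$ fixed, and fix $\eta_0=p_1\min I_1/\bar s_1$. In round
$k$, define all other quantities with $\beta^k$. Take
$\omega_i=\frac1{4\nu_i}+\frac{(1+\gamma_i)\eta_i}2+\omega_*$, with a small
constant $\omega_*>0$. By compactness, this choice works in
Lemma~\ref{lem:pos} for all $\beta_i\in I_i$. It is Lipschitz in $\beta_i$,
and the constants $C$ are uniform. Put
$\Gamma_k=\sum_{i=1}^m|\log(\beta_i^{k+1}/\beta_i^k)|$. Two new error terms
arise.

\emph{The server's weights.} The point $z^k$ was computed with $\beta^{k-1}$.
So \eqref{balance} is replaced by
\begin{equation}\label{defect}
\Big\|\sum w_i(\ell_i^k+d_i^k)\Big\|\le C\Gamma_{k-1}\sum w_i\|d_i^k\| .
\end{equation}
Lemma~\ref{lem:step} used \eqref{balance} only in \eqref{Gstep}. Let
$Z_k=|\ip{\sum w_i(\ell_i^k+d_i^k)}{\xi^k}|$, and let $W_k^+$ be the Lyapunov
function of the new state, evaluated with $\beta^k$. Then
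\begin{equation}\label{ad1}
\E_kW_k^+\le W_k+Z_k-\cE_k/C,\qquad Z_k\le C\cE_k .
\end{equation}
By \eqref{defect}, $\|\sum_{i\ge1}\alpha_i\lambda_i^k\|\le C\sqrt{\cE_k}$.
With \eqref{move} and \eqref{server}, this shows that the increments of
$u_i,\lambda_i,z,\bar z,\bar a_i$ in round $k$ all have norm at most
$C\sqrt{\cE_k}$. Hence $\|d_i^{k+1}\|+\|\xi^{k+1}\|\le C\sqrt{\cE_k}$, and
\begin{equation}\label{ad2}
Z_{k+1}\le C\Gamma_k\cE_k .
\end{equation}

\emph{The change of Lyapunov function.} For $i\ge1$, the point
$a_i=u_i-\nabla f_i(u_i)/\bar s_i$ does not involve $\beta_i$. Neither does
the $i$-th term of $G$, which equals
\[
\alpha_i\Big[\max_u\big\{f_i(u)-\tfrac{\bar s_i}2\|u-\bar a_i\|^2\big\}
+\tfrac{\bar s_i}2\|\bar z-\bar a_i\|^2\Big].
\]
The part of $W$ that depends on $\beta$ is a quadratic form, with
coefficients Lipschitz in $\beta$, in the vectors
\[
u_i-\bar z,\qquad \lambda_i-\bar s_i(\bar z-\bar a_i),\qquad
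\nabla f_i(u_i)-\lambda_i\qquad(i\ge1),
\]
and, if $\delta>0$, in $R_0$ and $\hat g_0$. By \eqref{aux}, these vectors
have norm at most $C\sqrt{\cE_k}$ in round $k$. The bound on the increments
gives the same estimate in round $k+1$. Thus
\begin{equation}\label{ad3}
|W_{k+1}-W_k^+|\le C\Gamma_k\cE_k .
\end{equation}

Since $\E_k\Gamma_k\le m\log\tau_0$, relations \eqref{ad1}--\eqref{ad3} show
that, for $\tau_0$ close enough to $1$, the function
$\widetilde W=W+Z$ satisfies $\E_k\Delta\widetilde W\le-\cE/C$. Estimate
\eqref{res} remains valid by \eqref{defect}, and \eqref{sand} holds for
$\widetilde W$ by \eqref{ad1}. These are the only facts used in the proof of
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Analysis of the Critical Tolerances}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Dividing the losses and multipliers by $\beta$, we may assume $\beta=1$. Then
$t=c+1/s$.

\emph{Lower bounds.} Fix $\gamma>0$ with $\gamma(1-p)<1$. Take $\bar s_i=s+1$,
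and choose $T$ so that $\gamma_i=\gamma$. As $t\to0$,
\[
\nu_i\ge(1-o(1))\frac{\gamma t}{1+\gamma},\qquad \Theta_i\to1-\gamma(1-p).
\]
So $\varrho^2=2\vartheta_0t$ is admissible for small $t$ whenever
$\vartheta_0<\frac\gamma{1+\gamma}(1-\gamma(1-p))$. The supremum of this
expression over $\gamma$ is $(\sqrt{2-p}-\sqrt{1-p})^2$. Finally,
$\sigma=(1+o(1))\varrho$ for \eqref{U} and $\sigma=(1+o(1))\varrho/s$ for
\eqref{Z}. Theorem~\ref{thm:main}(i) gives both lower bounds.

\emph{The losses.} Identify $\R^4$ with $\mathbb C^2$, and put
\[
\vartheta=\sqrt{t/(2-p)},\qquad \psi=\vartheta\sqrt{1+\delta p},\qquad
\zeta=e^{\mathrm ip\vartheta},\qquad b=(\zeta-1)/p .
\]
Consider the two real orthonormal frames
\[
\mathbf e_\pm=\frac{(1,\mp\psi)}{\sqrt{1+\psi^2}},\qquad
\mathbf n_\pm=\frac{(\psi,\pm1)}{\sqrt{1+\psi^2}} .
\]
Half of the clients have the loss $\frac12u^*H_+u$ and the others have
$\frac12u^*H_-u$, where
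$H_\pm=c\,\mathbf e_\pm\mathbf e_\pm^\top+s\,\mathbf n_\pm\mathbf n_\pm^\top$.
Since $\mathbf n_+$ and $\mathbf n_-$ are independent, $f$ is strongly convex.

\emph{A rotating state.} We construct a starting state whose mean is
multiplied by $\zeta$ in each round. For a scalar $\phi\in\mathbb C$ chosen
below, set
\[
z^0=\mathbf e_\pm+\psi\mathbf n_\pm,\qquad \eps_\pm=\phi\,\mathbf e_\pm,\qquad
d_\pm=\frac{b(1+c-\phi)}{1+b(1+c)}\,\mathbf e_\pm
+\frac{b(1+s)\psi}{1+b(1+s)}\,\mathbf n_\pm .
\]
The vector $z^0=(\sqrt{1+\psi^2},0)$ is the same for both signs. Let
$u_\pm^0=z^0-d_\pm$ and $\lambda_\pm^0=H_\pm u_\pm^0-\eps_\pm$. Substitution
shows that $d_\pm=b\,r_\pm^0$ and
\[
\lambda_\pm^0+d_\pm
=\frac{c+b(1+c)-(1+2b)\phi}{1+b(1+c)}\,\mathbf e_\pm
+\psi\,\frac{s+b(1+s)}{1+b(1+s)}\,\mathbf n_\pm .
\]
The server equation \eqref{balance}, with previous server model
$\zeta^{-1}z^0$, therefore reduces to the scalar equation
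\begin{equation}\label{char}
\frac{c+b(1+c)-(1+2b)\phi}{1+b(1+c)}
+\psi^2\,\frac{s+b(1+s)}{1+b(1+s)}
+\delta(1+\psi^2)(1-\zeta^{-1})=0 .
\end{equation}
We define $\phi$ by \eqref{char}.

We have $c=O(\vartheta^2)$, $1/s=O(\vartheta^2)$ and
$b=\mathrm i\vartheta-\frac p2\vartheta^2+O(\vartheta^3)$. Up to errors
$O(\vartheta^3)$, the three terms of \eqref{char} are
\begin{gather*}
c+\mathrm i\vartheta+(1-\tfrac p2)\vartheta^2-(1+O(\vartheta))\phi,\\
(1+\delta p)\big(-\mathrm i\vartheta+\tfrac1s+(1-\tfrac p2)\vartheta^2\big),
\qquad
\delta\big(\mathrm ip\vartheta+\tfrac{p^2}2\vartheta^2\big).
\end{gather*}
The terms of order $\vartheta$ cancel. Hence
\[
\phi=c+\frac{1+\delta p}s+(2-p+\delta p)\vartheta^2+O(\vartheta^3),\qquad
|(1+b)\phi|\le(2+o(1))(1+\delta p)\,t .
\]

\emph{The local solver.} At the starting state, the reference residual is
$E_\pm=\eps_\pm-d_\pm$ for \eqref{U} and $E_\pm=\eps_\pm+H_\pm d_\pm$ for
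\eqref{Z}. The two coordinates of $d_\pm$ have moduli $(1+o(1))\vartheta$ and
$(1+o(1))\psi$. Thus $\|E_\pm\|\ge(1-o(1))\sqrt2\,\vartheta$ for \eqref{U},
and $\|E_\pm\|\ge(1-o(1))s\vartheta$ for \eqref{Z}.

The ratio $\hat\sigma=|(1+b)\phi|/\|E_\pm\|$ is the same for both signs. It
satisfies
\[
\hat\sigma\le(1+o(1))(1+\delta p)\sqrt{2t}\cdot
\begin{cases}
\sqrt{2-p}&\text{for \eqref{U}},\\
\sqrt{2(2-p)}/s&\text{for \eqref{Z}}.
\end{cases}
\]
Let $K_\pm$ be the complex-linear map that sends $E_\pm$ to $(1+b)\eps_\pm$
and vanishes on the orthogonal complement of $E_\pm$. Its norm is
$\hat\sigma$. A selected client returns the unique point whose residual is
$K_\pm$ applied to its current reference residual. This solver passes the
criterion on every sample path whenever $\sigma\ge\hat\sigma$.

\emph{Failure of convergence.} For each selected set, the update is linear in
the state. Suppose that the mean state in round $k$ is $\zeta^k$ times the
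starting state. By \eqref{rstep} and the definition of $K_\pm$,
\begin{align*}
\E r_\pm^{k+1}&=\zeta^k(r_\pm^0+pd_\pm)=\zeta^{k+1}r_\pm^0,\\
\E\eps_\pm^{k+1}&=\zeta^k\big((1-p)+p(1+b)\big)\eps_\pm=\zeta^{k+1}\eps_\pm .
\end{align*}
The pair $(r_\pm,\eps_\pm)$ determines $(u_\pm,\lambda_\pm)$ linearly, since
$r_\pm+\eps_\pm=(I+H_\pm)u_\pm$. Equation \eqref{char} then shows that
$\E z^{k+1}=\zeta^{k+1}z^0$.

By induction, $\E\nabla f(z^k)=\zeta^k\nabla f(z^0)$ for all $k$. Since
$|\zeta|=1$, Jensen's inequality gives
$\E\|\nabla f(z^k)\|^2\ge\|\nabla f(z^0)\|^2>0$. So the critical tolerance is
at most $\hat\sigma$, which proves both upper bounds.
\end{proof}

\end{document}
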